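# A Tolerance Threshold for Strong Convergence of the Projected PRP Method with Analytic Objectives and Variable Trial Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou's projected PRP method uses a non-descent line search with summable tolerances $\eta_k$. With a bounded level set and a Lipschitz gradient, it is known to have at least one stationary accumulation point. We prove that if, in addition, the objective is real analytic and $\eta_k=O(k2^{-k})$, then all accumulation points are stationary. This rate is sharp when the initial trial stepsizes may be chosen freely in an interval spanning one backtracking factor. In that case, for every nonincreasing sequence with $\sum\sqrt{\eta_k}<\infty$ that is not $O(k2^{-k})$, we construct a polynomial on a polytope in $R^5$ and an admissible run whose accumulation points form the boundary of a triangle. Only one of them is stationary. For $\eta_k=\gamma^k$ the threshold is therefore $\gamma=1/2$.

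**Key words:** *PRP, projection, non-descent line search, strong convergence, counterexample*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

The behavior of the Polak-Ribière-Polyak (PRP) method on nonconvex problems depends on its line search. Powell [9] showed that it can cycle away from stationary points, with steps that do not tend to zero. Zhou [12] proved that a non-descent line search with summable tolerances $\eta_k$, which forces the steps to vanish, gives a stationary accumulation point. In [13] he extended this result to convex constraints by projection.

A method is called strongly convergent if all of its accumulation points are stationary. Without constraints, this property has been obtained by changing the line search, as in Grippo and Lucidi [4] and Zhou and Li [14], or by changing the direction [7]. There are also general results for analytic and Kurdyka-Łojasiewicz objectives, for both monotone [1] and nonmonotone [6, 10] methods. They need an angle or relative error condition, which the method of [13] does not enforce.

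As far as we know, it has not been decided whether the method of [13] is strongly convergent. We show that it need not be, even for a polynomial on a polytope, and we find the rate of decay of the tolerances at which the answer changes. Under the assumptions of [13], the rate $\eta_k=O(k2^{-k})$ gives strong convergence for analytic objectives. This rate is also necessary among nonincreasing tolerances with $\sum\sqrt{\eta_k}<\infty$, provided that the initial trial stepsizes can be chosen in an interval spanning one backtracking factor. The sequence $\eta_k=0.5^k$ used in the experiments of [13] is thus the slowest geometric sequence for which strong convergence can be guaranteed for all admissible parameters.

Section 2 recalls the method. Section 3 proves strong convergence, and Section 4 constructs the counterexample.

## 2 The Projected PRP Method

Consider the problem $\min_{x\in\Omega}f(x)$, where $\Omega\subseteq R^n$ is closed and convex and $f$ is continuously differentiable. Let $P$ be the Euclidean projection onto $\Omega$, and write
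$$g=\nabla f,\qquad g_k=g(x_k),\qquad r_k=P(x_k-g_k)-x_k .$$
A point $x\in\Omega$ is *stationary* if $g(x)^T(y-x)\ge0$ for all $y\in\Omega$. For $x_k$ this means $r_k=0$.

**Algorithm 1** ([13]).

**Step 0.** Take $x_0\in\Omega$, $\delta>0$, $\rho\in(0,1)$, $0<\lambda_{\min}\le\lambda_{\max}<\infty$, and numbers $\eta_k>0$ with $\eta=\sum\eta_k<\infty$. Put $k=0$.

**Step 1.** Stop if $r_k=0$.

**Step 2.** Put $d_0=-g_0$ and, for $k\ge1$,
$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{2.1}$$

**Step 3.** Take any $\sigma_k\in[\lambda_{\min},\lambda_{\max}]$. Let $\alpha_k$ be the largest $\alpha\in\{\sigma_k\rho^i: i\ge0\}$ with
$$f(P(x_k+\alpha d_k))\le f(x_k)-\delta\|\alpha d_k\|^2+\eta_k.\tag{2.2}$$

**Step 4.** Put $x_{k+1}=P(x_k+\alpha_kd_k)$, increase $k$ by one and return to Step 1.

**Assumption 1.** The set $\Omega_1=\{x\in\Omega: f(x)\le f(x_0)+\eta\}$ is bounded, and $g$ is $L$-Lipschitz on the intersection of $\Omega$ with a convex neighborhood of $\Omega_1$.

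Under this assumption the iterates lie in the compact set $\Omega_1$, so $\|g_k\|\le M$ for some $M$. We use two known results.

**Lemma 2.1** ([2]; [13, Lemmas 2.3–2.5]). *The map $P$ is nonexpansive, so $\|r_k\|\le\|g_k\|$. For $0<\alpha\le1$,*
$$g_k^T\big(P(x_k-\alpha g_k)-x_k\big)\le-\alpha\|r_k\|^2 .$$

**Theorem 2.2** ([13, Theorem 3.1]). *Under Assumption 1, every infinite run of Algorithm 1 satisfies $\liminf\|r_k\|=0$.*

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Strong Global Convergence

In this section Assumption 1 holds and the run is infinite. The main result needs one more hypothesis.

**Assumption 2.** For every real $\bar f$ there are $c,\epsilon>0$ such that $\|g(x)\|\ge c(f(x)-\bar f)$ whenever $x\in\Omega_1$ and $0<f(x)-\bar f<\epsilon$.

This holds if $f$ is real analytic near $\Omega_1$. Indeed, the Łojasiewicz inequality [8] states that near each point $\bar x$ one has $\|g(x)\|\ge c|f(x)-f(\bar x)|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$. Finitely many such neighborhoods cover $\{x\in\Omega_1:f(x)=\bar f\}$.

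Put $t_k=\|\alpha_kd_k\|$ and $T_k=\sum_{i\ge k}\eta_i$. By (2.2), $f(x_k)+T_k$ is nonincreasing. Let $f_*$ be its limit and put $\Delta_k=f(x_k)+T_k-f_*$. Then
$$\|x_{k+1}-x_k\|\le t_k,\qquad \delta t_k^2\le\Delta_k-\Delta_{k+1},\qquad \Delta_k\downarrow0.\tag{3.1}$$
Also $\Delta_k>0$, since $\Delta_k=0$ would give $t_k=0$ and $\Delta_{k+1}=-\eta_k$. Define
$$u_k=\max\{2,\|d_k\|/\|g_k\|\},\qquad \Phi(s)=s^{-1}\log(1/s).$$

The first lemma adapts an argument from the proof of Theorem 2.2 in [13].

**Lemma 3.1.** *For each $\tau>0$ there is $\kappa>0$ such that $\|d_k+g_k\|\ge\kappa$ for all large $k$ with $\|r_k\|\ge\tau$.*

*Proof.* Otherwise $\|r_k\|\ge\tau$ and $d_k+g_k\to0$ along a subsequence. There, eventually, $\tau/2\le\|d_k\|\le 2M$, so $\alpha_k\to0$ by (3.1). Hence $\alpha=\alpha_k/\rho$ violates (2.2) for large $k$ in the subsequence. But Lemma 2.1 gives
$$f(P(x_k+\alpha d_k))-f(x_k)\le-\alpha\tau^2+M\alpha\|d_k+g_k\|+\tfrac L2\alpha^2\|d_k\|^2,$$
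and the right side is eventually less than $-\delta\alpha^2\|d_k\|^2$. □

Next we show that a nonstationary accumulation point requires very long directions. We use the familiar fact that short steps make $\beta_k$ small when the gradient is not small [3].

**Lemma 3.2.** *If $\limsup\|r_k\|>0$, then there is $c>0$ such that $\log u_k\ge c\,\Phi(\Delta_k)$ for infinitely many $k$.*

*Proof.* Choose $\tau>0$ with $\|r_k\|\ge3\tau$ infinitely often, and take a large such $k$. By Theorem 2.2 there is a least $m\ge1$ with $\|r_{k+m}\|\le2\tau$. Since $\|r_{i+1}-r_i\|\le(2+L)t_i\to0$, we have $\|r_i\|\ge\tau$ for $k\le i\le k+m$. Moreover,
$$\frac{\tau}{2+L}\le\sum_{i=k}^{k+m-1}t_i\le\sqrt{m\Delta_k/\delta},$$
so $m\ge c/\Delta_k$.

By Lemma 3.1, $w_i=\|d_i+g_i\|\ge\kappa$ for $k\le i\le k+m$. As $t_i\le\sqrt{\Delta_k/\delta}$ and $k$ is large,
$$w_{i+1}=|\beta_{i+1}|\|d_i\|\le\frac{MLt_i}{\tau^2}\Big(1+\frac M\kappa\Big)w_i\le\Delta_k^{1/3}w_i\qquad(k\le i<k+m).$$
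Thus $w_k\ge\kappa\Delta_k^{-m/3}$. The claim follows from $u_k\ge w_k/M-1$. □

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $\eta_k=O(k2^{-k})$. Then $\lim\|r_k\|=0$ for every choice of the $\sigma_k$. In particular, all accumulation points are stationary.*

*Proof.* Suppose that $\limsup\|r_k\|>0$. Put $a_k=Lt_k/\|g_k\|$. From (2.1),
$$\|d_{k+1}\|/\|g_{k+1}\|\le1+a_ku_k,\qquad a_k\le L\lambda_{\max}u_k.$$
(An estimate of this type underlies the convergence of PRP with small constant stepsizes, surveyed in [5].) With $C_1=1+L\lambda_{\max}$ we get $u_{k+1}\le C_1u_k^2$. Since $1+a_ku_k\le(\frac12+a_k)u_k$, we also get $u_{k+1}\le(1+a_k^2)u_k$. Hence $h_k=\log(C_1u_k)\ge\log2$ satisfies
$$h_{k+1}\le2h_k,\qquad h_{k+1}\le h_k+a_k^2.\tag{3.2}$$
Along a subsequence on which $\|r_k\|$ stays away from zero, $a_k\to0$. So $h_{k+1}\le\frac32h_k$ infinitely often, and (3.2) gives $h_k=o(2^k)$.

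Fix $\epsilon>0$ and consider $k\ge k_0$, with $k_0$ large.

(i) If $\Delta_k\le2T_k$, then $\Delta_k\le Ck2^{-k}$, so $\Phi(\Delta_k)\ge c2^k$. Hence $h_{k+1}\le\epsilon\Phi(\Delta_k)$.

(ii) If $\Delta_k>2T_k$, then $f(x_k)-f_*>\Delta_k/2$, and Assumption 2 gives $\|g_k\|\ge c\Delta_k$. By (3.1) and (3.2),
$$h_{k+1}-h_k\le C\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\le C\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big).$$

Sum (ii) over the indices following the last one of type (i), or from $k_0$ if there is none. Since $\Phi$ decreases on $(0,1)$,
$$h_k\le h_{k_0}+\epsilon\Phi(\Delta_k)+C/\Delta_k .$$
As $\epsilon$ is arbitrary, $h_k=o(\Phi(\Delta_k))$. This contradicts Lemma 3.2. □

## 4 A Counterexample

We now show that the rate in Theorem 3.3 cannot be improved.

**Theorem 4.1.** *Let $\delta>0$, $\rho\in(0,1)$ and $0<\lambda_{\min}\le\rho\lambda_{\max}$. Let $\{\eta_k\}$ be positive and nonincreasing, with*
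$$\sum_k\sqrt{\eta_k}<\infty,\qquad\limsup_{k\to\infty}\frac{2^k\eta_k}{k}=\infty.\tag{4.1}$$
*Then there are a polynomial $f$, a polytope $\Omega\subset R^5$ with nonempty interior, a point $x_0\in\Omega$ and numbers $\sigma_k\in[\lambda_{\min},\lambda_{\max}]$ with the following property. Algorithm 1 does not stop, its accumulation points form the boundary of a triangle, and exactly one of them is stationary.*

The run alternates between two regimes. Near a zero of $g$, the ratio $\|d_k\|/\|g_k\|$ is roughly squared at each step. The direction becomes so long that it stays almost parallel to a fixed vector for a whole circuit of the triangle. The projection and the signs of $\beta_k$ steer this circuit, which ends very close to another zero of $g$. We first construct a circuit with an exactly fixed direction, and then obtain a true run by a fixed point argument.

### 4.1 The problem

Multiplying $f,\delta,\eta_k$ by a positive constant and dividing the $\sigma_k$ by it does not change the iterates. So we may assume $\delta=1/226$. Write $x=(a,b,p,q,z)$ and put
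$$v=(1,15,0,0,0),\qquad\omega=(0,0,0,0,1).$$
Then $\delta\|v\|^2=1$. Let $\Omega$ be the polytope
$$0\le b\le a,\quad4p\le4a-3b,\quad a+q\le15,\quad p,q\ge-6,\quad|z|\le4a-2b-4p.$$

Recall that $P(y)=x$ if and only if $x\in\Omega$ and $y-x$ is a nonnegative combination of the outer normals of the constraints active at $x$. All projection formulas below follow from this criterion. For example, the normals $(0,-1,0,0,0)$, $(-4,3,4,0,0)$ and $(-4,2,4,0,\pm1)$ give
$$P(y)=\Big(\frac{y_a+y_p}2,\,0,\,\frac{y_a+y_p}2,\,y_q,\,0\Big)\tag{4.2}$$
whenever $y_b\le0$, $y_p-y_a\ge8|y_z|$ and the right side lies in $\Omega$. By symmetry, $P$ maps the hyperplane $z=0$ into itself.

Fix $\theta\in(0.9,1)$, and then a positive integer $\nu$, such that
$$\theta^3>\rho,\qquad\theta^2/\rho-1>2(1-\theta^2),\qquad6(6/7)^\nu<1-\theta.\tag{4.3}$$
Put
$$m=q-p,\quad h=a-\frac b{15},\quad w=1-\Big(\frac h{14}\Big)^\nu,\quad\psi=\big((a-b)\,b\,(14-h)\big)^4.$$
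The objective is $f=F+Hz\ell$, where
$$F=m^2(D^2+5a)+mb\Big(\frac2{35}(7p-3q)w-3q\Big)+\psi A_1^2,$$
$$\ell=2a-b-p-q-\frac{(a-b)(h-q)^2}{216}+D^2bq+\psi A_2 .$$
Thus
$$g=\nabla F+H\ell\,\omega+Hz\nabla\ell.\tag{4.4}$$

Here $A_1,A_2$ are affine functions of $(a,b,p,q)$, which serve only to start the run. The constant $D$ is large, depending only on $\rho,\theta,\nu$. On $\Omega$ we have $F\ge D^2m^2-C_\nu|m|$, with $C_\nu$ depending only on $\nu$, so we may assume $F\ge-1/4$ there.

The constant $H$ is chosen last. From now on, $c$, $C$ and the constants in $O(\cdot)$ may depend on $D,\theta,\nu$, the parameters of the algorithm and a bound for the coefficients of $A_1,A_2$. They do not depend on $H$, or on the quantities $K$ and $\varepsilon$ below.

Let $\Gamma$ be the boundary of the triangle with vertices $0$, $(15,15,0,0,0)$ and $(14,0,0,0,0)$.

### 4.2 A model circuit

**Lemma 4.2.** *For all sufficiently large $H$, $K$ and $1/\varepsilon$ there is a sequence*
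$$\bar x_{k+1}=P(\bar x_k+s_k\bar t_kv),\qquad s_k=\pm1,\quad\bar t_k>0,\quad K<k<J,$$
*from $\bar x_{K+1}=\varepsilon(12,12,3,7,0)$ to $\bar x_J=0$. It has $s_{K+1}=1$, $s_{J-1}=-1$, $J-K\le C\varepsilon^{-2}$ and $\sum\bar t_k\le C$, and satisfies the following.*

*(a) Put $\phi_k(t)=F(P(\bar x_k+s_ktv))-F(\bar x_k)+t^2-\eta_k$. Then*
$$\phi_k(\bar t_k)\le-c\varepsilon^4,\qquad\phi_k(t)\ge c\varepsilon^4(1+t^2)\quad\text{for }t=\bar t_k\rho^{-i},\ i\ge1.$$

*(b) For $K<k<J$ we have $\ell(\bar x_k)\ge c\varepsilon$ and $\nabla F(\bar x_k)=O(\varepsilon)$. For $K+1<k<J$, the gradients $\bar g_k=g(\bar x_k)$ satisfy*
$$s_ks_{k-1}\,\bar g_k^T(\bar g_k-\bar g_{k-1})\ge cH^2\varepsilon^4 .$$

*Proof.* Call $t$ *accepted* or *rejected* if it satisfies the first or the second inequality of (a), respectively. We shall have $F(\bar x_k)=O(\varepsilon^2)$. Since $F\ge-1/4$, this gives $\phi_k(t)\ge t^2/2$ for $t\ge1$. Only $t\le1$ needs attention.

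We use a selection rule. Let $T>0$, and let $I=[R,R']$ be a possibly empty interval with $R>0$ and $R'/R<1/\theta$. Since $\rho<\theta^2$, the interval cannot meet both $\{\theta T\rho^{-i}\}_{i\ge0}$ and $\{\theta^2T\rho^{-i}\}_{i\ge0}$. A *$T$-step avoiding $I$* is a step of length $\theta T$ or $\theta^2T$ whose corresponding set misses $I$.

*Phase I.* Here $s_k=1$ and $\bar x_k=(a,a,3\varepsilon,7\varepsilon,0)$. At such points $F=(16D^2-4a)\varepsilon^2$. Put $R=(15-7\varepsilon-a)/8$. For $t\le R$ the trial point has the same form, with $a+8t$ in place of $a$. Hence
$$\phi_k(t)=t^2-32\varepsilon^2t-\eta_k\qquad(t\le R).\tag{4.5}$$
The positive root $T$ of this quadratic lies in $[32\varepsilon^2,32\varepsilon^2+\sqrt{\eta_k}]$. As long as $R>D\varepsilon$, take a $T$-step avoiding $[R,R+3\varepsilon]$.

When $a$ first exceeds $1$, we have $1\le12\varepsilon+256\varepsilon^2k+8\sum_{i>K}\sqrt{\eta_i}$, so $k\ge c\varepsilon^{-2}$. Monotonicity and (4.1) imply $k\sqrt{\eta_k}\to0$. Therefore
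$$\eta_k=o(\varepsilon^4)\quad\text{for the rest of the circuit.}\tag{4.6}$$
In particular, $T<\min\{R,1\}$ throughout this phase.

For $R\le t\le1$ the trial point is
$$(15-q,15-q,3\varepsilon,q,0),\qquad q=7\varepsilon-\tfrac{16}3(t-R).\tag{4.7}$$
The multipliers of $b\le a$ and $a+q\le15$ are $7t+\frac83(t-R)$ and $\frac{16}3(t-R)$. If $t\ge R+3\varepsilon$, then $|p|+|q|=|m|\ge12\varepsilon$ at this point. There $F\ge D^2m^2/2\ge72D^2\varepsilon^2$, so $t$ is rejected. Together with (4.5), this proves (a) for these steps.

When first $R\le D\varepsilon$, we have $R\ge(D-1)\varepsilon$. Take the *turning step*, of length $R+21\varepsilon/16$. It ends at $(15,15,3\varepsilon,0,0)$ and lowers $F$ by at least $(7D^2-735)\varepsilon^2$. Its length is at most $(D+2)\varepsilon$, so it is accepted. The longer trials exceed $R/\rho\ge R+3\varepsilon$ and are rejected.

*Phase II.* Put $\mu=9\varepsilon^2$. When $(p,q)=(3\varepsilon,0)$,
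$$F=\mu\big(D^2+5a-\tfrac25bw\big)+\psi A_1^2.\tag{4.8}$$
Take $s_k=-1$. The iterates and trial points follow the broken line $b=\max\{0,15(a-14)\}$, on which $bw=\psi=0$. A step of length $t$ lowers $a$ by $t$, and
$$\phi_k(t)=t^2-5\mu t-\eta_k.\tag{4.9}$$
Use equal steps with length in $[5\theta^2\mu,5\theta\mu]$, chosen to arrive exactly at $a=12$. They satisfy (a).

*Phase III.* Here $(p,q)=(3\varepsilon,0)$, $0\le b\le15\mu$ and $h\le12$. By (4.3), $w\ge6w-5\ge\theta+c$. At the current point put $R=a-3\varepsilon$. In the direction $-v$, the trial point is
$$(a-t,0,3\varepsilon,0,0)\qquad\text{for }b/15\le t\le R,$$
$$(u,0,u,0,0),\quad u=\max\{0,3\varepsilon-(t-R)/2\},\qquad\text{for }t\ge R.$$
In the second case $F\ge0$ at the trial point, while $F(\bar x_k)\le\mu(D^2+61)$. So every $t\ge R$ outside $I=[R,3(D+1)\varepsilon]$ is rejected.

Repeat the following three steps as long as $R>3\sqrt\theta D\varepsilon$ at the start of the triple. The selection rule applies to $I$ because $D$ is large.

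1. From $b=0$, take a $5\mu$-step avoiding $I$, with $s_k=-1$. Formula (4.9) holds for $t\le R$ and gives (a).

2. Take $s_k=1$ and $\bar t_k=\theta\mu$. For $t\le a/14$ the projection is inactive. Since $h$ is constant along $v$,
$$\phi_k(t)=t^2-(6w-5)\mu t+\psi A_1^2-\eta_k,$$
where $0\le\psi A_1^2=O(t^4)$. For $a/14\le t\le1$ the trial point is $(a/2+8t,a/2+8t,3\varepsilon,0,0)$. Then $t\ge c\varepsilon$ and $\phi_k(t)\ge t^2-C\varepsilon^2t-\eta_k$. Hence (a) holds.

3. Take a $3\mu$-step avoiding $I$, with $s_k=-1$. For $t=S\mu\in[\theta\mu,R]$, formulas (4.6) and (4.8) give
$$\phi_k(t)=\mu^2\big((S-2)(S-3)-6(1-w\theta)+o(1)\big).$$
This is at most $-c\mu^2$ for $S\in\{3\theta,3\theta^2\}\subset(2,3)$. By (4.3) it is at least $c\mu^2$ for $S\ge3\theta^2/\rho$. Hence (a) holds.

Each triple returns to $b=0$ and lowers $a$ by an amount between $5\mu$ and $8\mu$. After the last triple, take the *landing step*, with $s_k=-1$ and length $R+6\varepsilon$. It ends at $0$. Its length lies between $3\sqrt\theta D\varepsilon$ and $(3\sqrt\theta D+6)\varepsilon$, and it lowers $F$ by at least $9D^2\varepsilon^2$. So it is accepted, and the longer trials lie beyond $I$.

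This proves (a). The bounds on the number and total length of the steps follow from the progress made in each phase.

*Proof of (b).* We first check that, before landing, the sign $s_k$ changes exactly after the steps that decrease $\ell$.

- In Phase I, $\ell=(1+7D^2\varepsilon)a-10\varepsilon\ge2\varepsilon$, and each short step raises $\ell$ by at least $8\bar t_k$.
- The turning step lowers $\ell$ from at least $15+(105D^2-8D-18)\varepsilon$ to $15-3\varepsilon$.
- On the segment $h=14$ we have $\ell=15+\frac8{27}(15-a)-3\varepsilon$. On $b=0$ we have $\ell=2a-a^3/216-3\varepsilon\ge a-3\varepsilon$, which has a nondegenerate maximum at $a=12$. So $\ell$ increases in Phase II and decreases in step 1 of each triple.
- Put $\zeta=a^2/144\le1$, with $a$ taken at the start of step 2. That step changes $\ell$ by $-(13-\frac{28}3\zeta)\theta\mu+O(\varepsilon^8)\le-3\theta\mu$. Step 3 changes it by at least
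$$\big(13-\tfrac{28}3\zeta-4(1-\zeta)\big)\theta\mu-O(\varepsilon^4)\ge3\theta\mu.$$

These formulas also give $\ell(\bar x_k)\ge c\varepsilon$. At all iterates $p,q=O(\varepsilon)$, $\psi=O(\varepsilon^8)$ and $\nabla\psi=O(\varepsilon^6)$, so $\nabla F=O(\varepsilon)$. With subscripts denoting values at $\bar x_k$, formula (4.4) gives
$$\bar g_k^T(\bar g_k-\bar g_{k-1})=H^2\ell_k(\ell_k-\ell_{k-1})+\nabla F_k^T(\nabla F_k-\nabla F_{k-1}).$$
The absolute values of the two terms are bounded as follows.

| Step from $\bar x_{k-1}$ to $\bar x_k$ | First term, at least | Second term, at most |
|---|---|---|
| Short step of Phase I | $cH^2\varepsilon\bar t_{k-1}$ | $C\varepsilon^2\bar t_{k-1}$ |
| Turning step | $cH^2\varepsilon$ | $C\varepsilon^2$ |
| Phases II and III | $cH^2\varepsilon^4$ | $C\varepsilon^4$ |

For the last row, note that a step along $b=0$ never crosses $a=12$. It therefore changes $\ell$ by at least $c\varepsilon^4$, and by at least $c\varepsilon^2$ when $a\le6$. The first term dominates for large $H$, which proves (b). □

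### 4.3 Proof of Theorem 4.1

Fix $\lambda\in(\lambda_{\min},\lambda_{\max})$. In this proof $o(1)$ refers to $H\to\infty$. It is uniform in all indices and in the sequence $e$ introduced below.

**Step 1: the scales.** Put $J_0=2$ and $\varepsilon_0=1$. For $j\ge1$ choose $K_j>\max\{J_{j-1},H\}$ and $\varepsilon_j>0$ so that, with $N_j=K_j-J_{j-1}$,
$$\varepsilon_j\le\min\{1/H,\varepsilon_{j-1}^8\},\qquad H^2\varepsilon_j^2\le\eta_{K_j},\qquad H\varepsilon_j^{-2}\log(1/\varepsilon_j)\le2^{N_j}.\tag{4.10}$$
To see that this is possible, let $K\to\infty$ along indices with $\Lambda=2^K\eta_K/K\to\infty$, and put $\varepsilon^2=\eta_K/\sqrt\Lambda$. Then $\varepsilon\to0$, $\varepsilon^2/\eta_K\to0$ and $\varepsilon^{-2}\log(1/\varepsilon)\le2^K/\sqrt\Lambda$.

Take the model circuit for $(K_j,\varepsilon_j)$, and let $J_j$ be its final index. Its points and steps do not depend on $A_1,A_2$.

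Put $X_j=7\varepsilon_j(1,0,1,1,0)$. At this point $\nabla F=0$ and $\ell=0$. Within distance $O(\varepsilon_j)$ of it, $\nabla\ell=(2,-1,-1,-1,0)+O(\varepsilon_j)$. The normal $(-4,3,4,0,0)$ gives
$$P(X_j+tv)=X_j+t(5,12,-4,0,0),\qquad0\le t\le\varepsilon_j.\tag{4.11}$$
For $t=\varepsilon_j$ this is the first point of the $j$th model circuit.

Let $E$ be the set of sequences $e=(e_k)_{k\ge0}$ in $R^5$ with
$$\|e_k\|\le H^{-1/2}\quad(k<K_1),\qquad\|e_k\|\le\varepsilon_j^8\quad(K_j\le k<K_{j+1}).$$
It is convex and compact in the product topology. For each $e\in E$, Steps 2–4 define $A_1,A_2$ and sequences satisfying
$$v_k=v+e_k,\qquad x_{k+1}=P(x_k+s_kt_kv_k),\qquad c_k=\beta_kc_{k-1}.$$
Here $\beta_k$ is computed from the gradients $g_k=g(x_k)$ as in (2.1). The scalar $c_k$ will have sign $s_k$.

**Step 2: the start.** Put
$$s_0=s_1=-1,\qquad t_0=\frac{1808}{\lambda^2H^2},\qquad c_0=-\frac{t_0}\lambda,\qquad x_0=(7,3,1,\xi,0).$$
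Determine $\xi$ and $t_1$ by requiring that $y=x_0-t_0v_0-t_1v_1$ satisfy $y_a+y_p=14\varepsilon_1$ and $y_q=7\varepsilon_1$. Then $\xi=o(1)$ and $t_1=8+o(1)$. The points $x_0,x_1$ are interior to $\Omega$, and $P(y)=X_1$ by (4.2). We regard the step with index $1$ as a landing step.

Since $\psi(x_0)$ is bounded away from zero, the conditions
$$A_1(x_0)=1,\qquad g(x_0)=-c_0v_0,\qquad\nabla\ell(x_0)=(-1,0,0,0,0)$$
determine $A_1$ and $A_2$. Their coefficients are continuous in $e$ and bounded independently of $e$ and of large $H$.

By (4.4), $g_1=Ht_0(\omega+o(1))$. Hence
$$\beta_1=(1+o(1))\frac{\lambda^2H^2}{226},\qquad c_1=-\frac{8+o(1)}\lambda,\qquad\frac{|c_1|}{\|g_1\|}\ge cH.\tag{4.12}$$

**Step 3: growth of the direction.** Let $j\ge1$, and write $J=J_{j-1}$, $N=N_j$ and $\varepsilon=\varepsilon_j$. Suppose that the construction has reached $x_{J-1}$, with a landing step that would end at $X_j$ by (4.2). Suppose also that
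$$c_{J-1}<0,\qquad g_{J-1}=\|g_{J-1}\|(\omega+o(1)),\qquad U_j:=\frac{|c_{J-1}|}{\|g_{J-1}\|}\ge cH.$$
For $j\ge2$ suppose further that $\|g_{J-1}\|\ge cH\varepsilon_{j-1}$. Step 2 provides these hypotheses for $j=1$.

Put
$$B=2\lambda HU_j,\qquad\tau_i=\varepsilon B^{2^i-2^{N+1}}\quad(0\le i\le N+1).$$
Shorten the landing step by $4\tau_0$. By (4.2),
$$x_J=X_j+2\tau_0(1,0,1,0,0)+o(\tau_0).$$
Then take $s_{J+i}=1$ and $t_{J+i}=\tau_{i+1}$ for $0\le i\le N$. Nonexpansiveness and (4.11) give, for $1\le i\le N+1$,
$$x_{J+i}=X_j+\tau_i(5,12,-4,0,0)+O(\tau_{i-1}+\tau_i\|e_{J+i-1}\|).\tag{4.13}$$
It follows from (4.4) that
$$g_{J+i}=2H\tau_i(\omega+o(1)),\qquad0\le i\le N+1.$$

We have $\|g_J\|=o(\|g_{J-1}\|)$. For $j\ge2$ this follows from $\tau_0\le\varepsilon_{j-1}^8$. For $j=1$ it follows from $H\tau_0\le1/B=O(H^{-2})$ and $\|g_1\|\ge c/H$. Therefore
$$\beta_J=-(1+o(1))\frac{\|g_J\|}{\|g_{J-1}\|},\qquad c_J=(1+o(1))U_j\|g_J\|>0.$$
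For $1\le i\le N+1$,
$$\beta_{J+i}=\frac{\|g_{J+i}\|^2}{\|g_{J+i-1}\|^2}\big(1+O(B^{-2^{i-1}})\big).$$
The ratios telescope, and the relative errors sum to $O(1/B)$. Thus $c_{J+i}=(1+o(1))2HU_j\tau_i^2/\tau_0$. Since $\tau_i^2/\tau_0=\tau_{i+1}/B$ for $i\le N$, we obtain
$$\frac{t_{J+i}}{c_{J+i}}=\lambda+o(1)\quad(0\le i\le N),\qquad\frac{\|g_{J+i}\|}{c_{J+i}}\le\frac{2B^{1-2^i}}{U_j}\quad(0\le i\le N+1).\tag{4.14}$$

**Step 4: the circuit.** By (4.10) and (4.13), $x_{K_j+1}=\bar x_{K_j+1}+O(\varepsilon^8)$. For $K_j<k<J_j$, use the signs and lengths of the model circuit, but add $\xi_1$ to the turning length and $\xi_2$ to the landing length. By nonexpansiveness,
$$\|x_k-\bar x_k\|\le C(\varepsilon^8+|\xi_1|+|\xi_2|).$$

Suppose that $|\xi_1|,|\xi_2|\le\varepsilon^7$. At the turning step the two multipliers in (4.7) are at least $c\varepsilon$, and the other constraints have slack at least $c$. So the active set there is that of the model. At the model points strictly between the end of the turning step and the end of the circuit, every constraint except $b\ge0$ has slack at least $c\varepsilon^2$. The corresponding perturbed projections therefore change only the coordinate $b$.

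Let $y$ be the point projected in the landing step. We have shown that $(y_a+y_p,y_q)$ is an affine function of $(\xi_1,\xi_2)$ in this range. Its value at zero is $O(\varepsilon^8)$, and its matrix is
$$\begin{pmatrix}16/3&-1\\-16/3&0\end{pmatrix}+O(\varepsilon^8).$$
So there is a unique choice $\xi_1,\xi_2=O(\varepsilon^8)$, continuous in $e$, for which this function equals $(14\varepsilon_{j+1},7\varepsilon_{j+1})$. We have $y_p-y_a=6\varepsilon+O(\varepsilon^8)$, $y_z=O(\varepsilon^8)$ and $y_b\le-c\varepsilon$. Hence (4.2) gives $P(y)=X_{j+1}$.

The shortening made in the next application of Step 3 is also $O(\varepsilon^8)$. Including it, we have
$$x_k=\bar x_k+O(\varepsilon^8),\qquad t_k/\bar t_k=1+O(\varepsilon^7)\qquad(K_j<k<J_j).\tag{4.15}$$

The map $g/H$ has a Lipschitz constant on $\Omega$ independent of $H$. Lemma 4.2(b) therefore gives, for these $k$,
$$g_k=\|g_k\|(\omega+o(1)),\qquad cH\varepsilon\le\|g_k\|\le CH.$$
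For $K_j+1<k<J_j$ it also gives $s_ks_{k-1}\beta_k\ge c\varepsilon^4$. So $c_k$ has sign $s_k$, and $\|g_k\|/|c_k|$ grows by a factor of at most $\varepsilon^{-6}$ per step. By (4.14), this ratio is at most $\exp(-2^N)$ at $k=K_j+1$. The last condition in (4.10) now yields
$$\frac{\|g_k\|}{|c_k|}\le\exp\big(-2^N+C\varepsilon^{-2}\log(1/\varepsilon)\big)\le\varepsilon^{11}\qquad(K_j<k<J_j).\tag{4.16}$$
In particular $U_{j+1}\ge\varepsilon_j^{-11}$. The hypotheses of Step 3 hold for $j+1$, which completes the induction.

**Step 5: the PRP recursion.** By (4.12), (4.14) and (4.16),
$$\sum_{k>K_j}\frac{\|g_k\|}{|c_k|}\le C\sum_{i\ge j}\varepsilon_i^9\le\varepsilon_j^8,\qquad\sum_{k\ge1}\frac{\|g_k\|}{|c_k|}\le\frac CH\le H^{-1/2}.$$
Thus
$$\mathcal T(e)_k=\sum_{i>k}\frac{g_i}{c_i}$$
defines a map from $E$ into $E$. Each term is a continuous function of finitely many components of $e$, and the series converge uniformly. So $\mathcal T$ is continuous.

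By Tychonoff's theorem [11], a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. Take a fixed point $e$ of $\mathcal T$, together with its polynomial $f$ and its sequence $\{x_k\}$. Put
$$d_k=c_kv_k,\qquad\alpha_k=t_k/|c_k|.$$
Then $d_0=-g_0$, $x_{k+1}=P(x_k+\alpha_kd_k)$ and
$$d_k-\beta_kd_{k-1}=c_k(e_k-e_{k-1})=-g_k.$$
So (2.1) holds exactly.

**Step 6: the line search.** For $k=0,1$ and for $J_{j-1}\le k\le K_j$, Steps 2 and 3 give $\alpha_k=\lambda+o(1)$. Choose $\sigma_k=\alpha_k$. It remains to check that (2.2) holds for these steps.

- For $k=0$, we have $f(x_1)-f(x_0)+\delta\|\alpha_0d_0\|^2=O(Ht_0^2)=o(1)$, which is less than $\eta_0$.
- For $k=1$, we have $f(x_1)\ge D^2/2$, $f(x_2)=o(1)$ and $\delta\|\alpha_1d_1\|^2=64+o(1)$.
- For $J_{j-1}\le k\le K_j$, both $x_k$ and $x_{k+1}$ are $O(\varepsilon_j)$, and $f(x)=O(H\|x\|^2)$. By (4.10) and monotonicity,
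$$f(x_{k+1})-f(x_k)+\delta\|\alpha_kd_k\|^2\le CH\varepsilon_j^2\le\eta_{K_j}\le\eta_k.$$

For $K_j<k<J_j$, (4.16) gives $\alpha_k=o(1)$. Choose the number $\sigma_k\in(\rho\lambda_{\max},\lambda_{\max}]$ of the form $\alpha_k\rho^{-i}$ with $i\ge0$. It is admissible because $\lambda_{\min}\le\rho\lambda_{\max}$.

For any $i\ge0$, put $\alpha=\alpha_k\rho^{-i}$ and $t=\bar t_k\rho^{-i}$. The function $f$ is $CH$-Lipschitz on $\Omega$ and equals $F$ on $z=0$. By (4.15) and $H\le1/\varepsilon_j$,
$$f(P(x_k+\alpha d_k))-f(x_k)+\delta\|\alpha d_k\|^2-\eta_k=\phi_k(t)+O\big(\varepsilon_j^6(1+t^2)\big).$$
Lemma 4.2(a) shows that $\alpha_k$ satisfies (2.2) and that every larger trial stepsize violates it.

**Step 7: stationarity.** The point $x_0$ is interior and $g_0\ne0$. For $k\ge1$ we have $g_k/\|g_k\|=\omega+o(1)$, and the last coordinate of $x_k$ is $o(1)$. Thus $g_k^T(\hat x-x_k)<0$ for the point $\hat x=(1,0,0,0,-1)\in\Omega$. No iterate is stationary, so the algorithm does not stop.

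The iterates of Step 3 tend to $0$. The model circuits approach $\Gamma$ and traverse it with steps tending to zero. By (4.15), the set of accumulation points is $\Gamma$.

On $\Gamma$ we have $g=H\ell\,\omega$. On its three sides, $\ell$ equals $a$, $15+\frac8{27}(15-a)$ and $2a-a^3/216$, respectively. So $g(0)=0$, while $g(x)^T(\hat x-x)=-H\ell(x)<0$ at every other $x\in\Gamma$. □

Theorems 3.3 and 4.1 together give the following characterization.

**Corollary 4.3.** *Fix the parameters of Algorithm 1, with $\lambda_{\min}\le\rho\lambda_{\max}$ and with nonincreasing tolerances satisfying $\sum\sqrt{\eta_k}<\infty$. The following are equivalent.*

*(i) $\eta_k=O(k2^{-k})$.*

*(ii) Every infinite run with a real analytic objective that satisfies Assumption 1 has $r_k\to0$.*

*(iii) Every infinite run with a polynomial objective on a polytope in $R^5$ has $r_k\to0$.*

*For $\eta_k=\gamma^k$ with $0<\gamma<1$, these statements hold if and only if $\gamma\le1/2$. They fail for $\eta_k=(k+1)^{-s}$ for every $s>2$.*

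## 5 Conclusions

The convergence theorem of [13] gives one stationary accumulation point. In its stated generality it cannot give more, even for polynomials on polytopes. For analytic objectives, tolerances of order $k2^{-k}$ restore strong convergence. The threshold comes from comparing two quantities: $\log(\|d_k\|/\|g_k\|)$ can roughly double at each step, and a circuit with available decrease $\Delta$ uses up an amount of it of order $\Delta^{-1}\log(1/\Delta)$.

The counterexample is an exact arithmetic construction, and it uses the freedom to choose $\sigma_k$. We have not determined the threshold for constant $\sigma_k$, although Theorem 3.3 applies there. The necessity part also does not cover nonmonotone tolerances or those with $\sum\sqrt{\eta_k}=\infty$.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

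[2] P.H. Calamai and J.J. Moré, Projected gradient methods for linearly constrained problems, *Math. Program.* 39 (1987) 93–116.

[3] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992) 21–42.

[4] L. Grippo and S. Lucidi, A globally convergent version of the Polak-Ribière conjugate gradient method, *Math. Program.* 78 (1997) 375–391.

[5] W.W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, *Pacific J. Optim.* 2 (2006) 35–58.

[6] C. Kanzow and L. Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka-Łojasiewicz property without a global Lipschitz assumption, arXiv:2411.12376.

[7] L. Li and W. Zhou, On the convergence properties of the modified Polak-Ribière-Polyak method with the standard Armijo line search, *ANZIAM J.* 55 (2014) E79–E89.

[8] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in: *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, pp. 87–89.

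[9] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[10] Y. Qian and S. Pan, Convergence of a class of nonmonotone descent methods for KL optimization problems, arXiv:2201.00639.

[11] A. Tychonoff, Ein Fixpunktsatz, *Math. Ann.* 111 (1935) 767–776.

[12] W. Zhou, A short note on the global convergence of the unmodified PRP method, *Optim. Lett.* 7 (2013) 1367–1372.

[13] W. Zhou, A projected PRP method for optimization with convex constraint, *Pacific J. Optim.* 17 (2021) 47–55.

[14] W. Zhou and D. Li, On the convergence properties of the unmodified PRP method with a non-descent line search, *Optim. Methods Softw.* 29 (2014) 484–496.
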